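# A smoothness threshold for filtering massive spatio-temporal data in near-linear memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable spatio-temporal filters replace the covariance matrix of the Kalman filter by a summary of near-linear size. We determine when such a summary can exist for a field on $n$ grid points in $d$ dimensions that follows a random walk with Matérn innovations of smoothness $\nu$ and is observed with noise at arbitrary, changing sites. The loss of a filter is its Kullback–Leibler divergence per grid point from the exact filter, over polynomially many time steps. For $\nu\le d/2$, we construct a filter, multi-resolution in both space and time, that uses $n\,\mathrm{polylog}\,n$ memory and time per step and has loss $O(\log\log n)$ for every pattern of missing data. For $\nu>d/2$, every filter with near-linear memory, whatever its form or running time, has loss of order $\log n$ on some pattern. This is the order incurred by discarding all data. Its prediction error can also exceed that of the Kalman filter by a power of $n$. These lower bounds hold up to $n^\alpha$ bits for every $\alpha<(4\nu+2d)/(2\nu+3d)$.

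## 1 Introduction

Satellites observe environmental fields on very fine grids, and the observed cells change from pass to pass with orbit and cloud cover. Under a linear Gaussian state-space model, the Kalman filter (Kalman, 1960) combines such data optimally. It carries an $n\times n$ matrix from one time point to the next, which is infeasible on large grids.

Many filters therefore carry a summary of near-linear size. Examples are ensembles (Evensen, 1994), hierarchical matrices for random-walk models (Li et al., 2014; Saibaba et al., 2015), and the multi-resolution filter (MRF) of Jurek and Katzfuss (2021). The MRF uses a block-sparse covariance factor whose pattern survives the update step, and it allows a full-rank innovation covariance. It was followed by the hierarchical Vecchia filter (Jurek and Katzfuss, 2022) and the nearest-neighbor Vecchia filter (Nag and Katzfuss, 2026). These methods are accurate in experiments, but their published analyses do not bound the error accumulated over a long sequence of changing observation patterns. For a single spatial field of integer Sobolev order, accurate approximations of near-linear size are known to exist (Schäfer et al., 2021).

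Here we ask whether *any* filter can be both small and accurate for all patterns of missing data. For the random walk with Matérn innovations, the answer changes at $\nu=d/2$. At or below this value, we give a near-linear filter with a guarantee that is uniform over patterns (Theorem 1). Above it, we show that no filter with near-linear memory has such a guarantee (Theorem 2). Thus smoothness, which usually helps spatial approximation, is an obstacle to filtering.

A rough count explains the threshold. While the finest scale of the field changes once by a given amount, a mode whose wavelength is $\ell$ grid cells changes by that amount $\ell^{2\nu}$ times. There are $n/\ell^d$ such modes. If $\nu\le d/2$, each scale contributes at most $n$ changes, and the relevant history has near-linear dimension. If $\nu>d/2$, the coarse modes are renewed far more than $n$ times, and each renewal can mask one measurement. Point observations can then reveal a dense linear system among fine-scale features and little else, and the filter must remember that system.

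Section 2 defines the model and the accuracy criteria. Section 3 presents the filter. Section 4 states its guarantee and the lower bound. Section 5 discusses related methods, and Section 6 lists open problems. All proofs are in Appendix A.

## 2 Spatio-temporal state-space models and filtering with limited memory

### 2.1 Spatio-temporal state-space model

Let $m$ be a power of two, and let $\mathcal G=\{0,1/m,\dots,1-1/m\}^d$ be a grid of $n=m^d$ sites. For $t=1,\dots,T$, assume
$$y_t(i)=x_t(i)+v_t(i),\qquad i\in O_t\subset\mathcal G,\quad v_t(i)\sim\mathcal N(0,\sigma^2),\tag{1}$$
$$x_t=x_{t-1}+w_t,\qquad w_t\sim\mathcal N_n(0,Q).\tag{2}$$
Here $x_0=w_0$, $x_t=0$ for $t<0$, $\sigma>0$ is fixed, and all noise terms are independent. The innovation covariance is
$$Q_{ij}=\int_{\mathbb R^d}\cos\big(\omega'(i-j)\big)f(\omega)\,d\omega,\qquad f(\omega)\asymp(1+|\omega|^2)^{-s},\quad s=\nu+d/2,$$
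with $f$ even. This includes every Matérn covariance of smoothness $\nu>0$. The *schedule* $O_1,\dots,O_T$ is arbitrary. It is fixed in advance but revealed one step at a time.

We write
$$\beta=2\nu/d,\qquad \kappa=n^{-\min(\beta,1)},\qquad \Lambda=\log(nT),$$
and let $p$ be the least power of two with $p\ge\max(2,s)$. We take $m\ge 2p$. Constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the model parameters but never on $n$, $T$ or the schedule.

### 2.2 Filtering inference with limited memory

**Definition 1.** A *filter with $S$ bits* has a state $W_t\in\{0,1\}^S$. At time $t$ it produces the new state, a distribution $\hat p_t$ for $x_t$, and a point estimate $\hat x_t$. These are arbitrary measurable functions of $(t,W_{t-1},O_t,y_t)$ and of an independent random seed.

The filter knows the model. It need not be linear or Gaussian, and its computation within a time step is unrestricted.

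Let $p_t$ be the exact filtering distribution and $\Sigma_t$ its covariance. Following Jurek and Katzfuss (2021), we use the Kullback–Leibler (KL) divergence and the ratio of root mean squared prediction errors (RMSPE):
$$\mathcal L_t=\frac1n\,\mathbb E\,\mathrm{KL}(p_t\,\|\,\hat p_t),\qquad \mathcal R_t=\left(\frac{\mathbb E\|\hat x_t-x_t\|^2}{\operatorname{tr}\Sigma_t}\right)^{1/2}.$$

To put $\mathcal L_t$ in perspective, consider the filter that ignores all data and reports the prior. Since $\Sigma_t^{-1}\preceq Q^{-1}+\sigma^{-2}I$ and $\operatorname{tr}Q\lesssim n$, its loss is
$$\frac1{2n}\log\det\big((t+1)Q\Sigma_t^{-1}\big)\le\tfrac12\log(t+1)+C.\tag{3}$$
For polynomial $T$, a loss of order $\log n$ is therefore as bad, up to a constant factor, as using no data.

## 3 A filter with multiple resolutions in space and time

### 3.1 Overview

The filter stores no covariance matrix. For each power of two $a\le T$, it divides time into consecutive windows of length $a$. Within a window, it condenses the observations at each site $i$ into one *record* $(t_i,\tilde y_i)$, where $\tilde y_i$ estimates $x_{t_i}(i)$. It keeps the records of the current and the previous window of each length. The filtering distribution is assembled from these records.

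Averaging a site's observations would not work, because the coarse scales of the field move too much between them. We remove this motion by a regression shared among all sites. The only operation required is the least-mean-squares (LMS) step of Widrow and Hoff (1960). Given a feature vector $\psi$, a response $z$ and a gain $\gamma$, it is
$$\hat\eta\leftarrow\hat\eta+\gamma\,\psi\,(z-\psi'\hat\eta).\tag{4}$$

### 3.2 The multi-resolution representation of increments

For $j=0,\dots,M=\log_2(m/p)$, split $\mathcal G$ into $2^{dj}$ congruent cubes, and place a regular array of $p^d$ knots in each. Let $\Pi_j$ be tensor-product Lagrange interpolation at these knots, cube by cube, and set $\Pi_{-1}=0$. Then $\Pi_M=I$.

On a cube of resolution $j$, the function $(\Pi_j-\Pi_{j-1})x$ is the interpolant of the residual $x-\Pi_{j-1}x$. Collecting these residuals at all knots in a vector $\Psi x$ gives
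$$x=\Phi\Psi x,$$
where each row of $\Phi$ has $O(\log n)$ bounded nonzero entries.

Now fix a window $(u,u+a]$, with $a\le4T$ a power of two. We assign to spatial resolution $j$ the temporal resolution
$$\Delta_j=\max(1,\,2^{dj}a/n),$$
so coarse spatial scales are resolved finely in time.

Define a random vector $\eta$ with one entry for each knot $g$ of resolution $j$ and each dyadic subinterval $(\tau,\tau']$ of the window of length at least $\Delta_j$. That entry is $C_0\Lambda\,(\Psi x_{\tau'}-\Psi x_\tau)_g$.

For a site $i$ and times $u\le\tau\le\tau'\le u+a$, define a feature vector $\varphi(i,\tau,\tau')$ as follows. At each resolution $j$, round $\tau-u$ and $\tau'-u$ down to multiples of $\Delta_j$. Split the interval between the rounded times into $O(\Lambda)$ dyadic intervals, and put $\Phi_{ig}/(C_0\Lambda)$ in the corresponding entries. The vector has $O(\Lambda^2)$ nonzero entries, and we choose $C_0$ so that $\|\varphi\|\le1$.

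**Proposition 1.** *The vector $\eta$ has $O(n\Lambda)$ entries, and $\mathbb E\|\eta\|^2\lesssim\Lambda^4na\kappa$. Moreover,*
$$x_{\tau'}(i)-x_\tau(i)=\varphi(i,\tau,\tau')'\eta+b,\qquad \mathbb Eb^2\lesssim\Lambda^2a\kappa .$$

### 3.3 Details of the update step

Let $K_a\ge1$ be the least power of two with $K_a\ge\sigma^2/(a\kappa)$. A site is *complete* in a window of length $a$ once it has been observed $K_a$ times in that window. Let $\delta_i$ be the unit vector of site $i$.

**Algorithm 1: Records for one window of length $a$.**
For each stage $k=1,2,4,\dots,K_a/2$, set $\hat\eta_k=0$ and $\gamma_k=\min(1/2,8/k)$, and draw $J_k$ uniformly from $\{1,\dots,k\}$. When $y_\tau(i)$ arrives and is the $N$th observation of site $i$ in the window, do the following.

1. If $N=1$, set $(t_i,\tilde y_i)=(\tau,y_\tau(i))$.
2. If $k<N\le2k$ for a stage $k$:
   - Set $\psi=(\delta_i,\varphi(i,t_i,\tau))$ and compute the prediction $\hat y=\tilde y_i+\psi'\hat\eta_k$.
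   - Apply (4) to $\hat\eta_k$ with response $y_\tau(i)-\tilde y_i$ and gain $\gamma_k$.
   - If $N=k+J_k$, save $(\tau,\hat y)$ for site $i$.
   - If $N=2k$, replace the record of site $i$ by its saved pair.
3. If $N>K_a$, ignore the observation.

### 3.4 Details of the output step

**Algorithm 2: Filtering distribution at time $t$.**

1. For each site $i$, let $a_i$ be the least power of two $a\le t$ such that $i$ is complete in the current or previous window of length $a$. Take a completed record of $i$ from these windows. If there is no such $a$, let $a_i$ be the least power of two above $t$, and take $(t_i,\tilde y_i)=(-1,0)$.
2. Given $x\in\mathbb R^n$, treat each class $\{i:a_i=a\}$ separately, using the features of the window $(t-2a,t]$. Start from $\hat\eta=0$ and visit the sites of the class in a fixed order. At site $i$, set
$$e_i=x(i)-\tilde y_i-\varphi(i,t_i,t)'\hat\eta,$$
and then apply (4) with this feature, response $x(i)-\tilde y_i$ and gain $1/2$.
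3. Return the density $\hat p_t(x)=\prod_i\mathcal N(e_i\mid 0,\Gamma\kappa a_i)$, where $\Gamma=C_1\Lambda^5$ and $C_1$ is a sufficiently large constant.

The map $x\mapsto e$ is affine and unit triangular, so $\hat p_t$ is a Gaussian density. Its mean $\hat\mu_t$ is obtained by running the recursion with $e=0$, and a sample by running it with random $e$. We write $\hat\Sigma_t$ for its covariance.

## 4 Properties of the filter and limits of all filters

### 4.1 Approximation accuracy and computational complexity

**Proposition 2.** *In every window of length $a$, at every time,*
$$\mathbb E\sum_{i\ \mathrm{complete}}\big(\tilde y_i-x_{t_i}(i)\big)^2\lesssim\Lambda^4na\kappa .$$

**Theorem 1.** *The filter of Section 3 can be implemented with $O(n\Lambda^4)$ bits and $O(n\Lambda^3)$ arithmetic operations per time step. Its mean, a sample, or a value of its density costs $O(n\Lambda^2)$ operations. For every schedule and every $t\le T$,*
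$$\mathcal L_t\le\tfrac12\max(\beta-1,0)\log n+\tfrac52\log\Lambda+C,$$
*and $\mathbb E\,(x_t-\hat\mu_t)'\hat\Sigma_t^{-1}(x_t-\hat\mu_t)\le n$.*

For $\nu\le d/2$ the first term vanishes. The second inequality says that the reported uncertainty is conservative on average. The theorem places no condition on the coverage of the data, and it does not require $s$ to be an integer.

### 4.2 A lower bound for all filters

**Theorem 2.** *Let $\nu>d/2$, and let*
$$\alpha<\frac{2\beta+2}{\beta+3}=\frac{4\nu+2d}{2\nu+3d}.$$
*There is $\delta>0$ such that, for all large $n$, there is a time $T\le n^{\beta+2}$ with the following property. Every filter with at most $n^\alpha$ bits has $\mathcal L_T\ge\delta\log n$ for some schedule, and $\mathcal R_T\ge n^\delta$ for some schedule.*

We now describe the schedules. Constants in this construction may also depend on $\alpha$.

**Scales.** Choose $c_1$ with $\max(\alpha-1,0)<c_1<(\beta-1)/(\beta+3)$, and define $c_2>0$ by
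$$2c_2=\beta-1-c_1(\beta+3).$$
Choose $\rho$ and $L$, both negative powers of two, such that
$$r:=(\rho/L)^d\asymp n^{c_1},\qquad \rho^{2\nu}\asymp n^{-c_1-c_2}.$$
Then $(mL)^{2\nu}\asymp n^{1+2c_1+c_2}$, so $mL\to\infty$.

**Geometry.** Split the domain into *regions* of side $p\rho$. Split each region into $p^d$ *tiles* of side $\rho$, and each tile into $r$ *cells* of side $L$. The *orbit* of a site consists of its $p^d$ translates in the tiles of its region. Orbits of sets are defined in the same way.

In the central cube of side $L/2$ of every cell, place $\asymp(mL)^d$ disjoint *probes*, in the same positions in each cell. In grid units, a probe is a translate of the following sites:

- the $p^d$ *anchors* $\{0,\dots,p-1\}^d$;
- three *data sites* $(p,0,\dots,0)$, $(p+1,0,\dots,0)$ and $(p+2,0,\dots,0)$, called *plus*, *minus* and *target*.

A *system* is a choice of a region and of a probe position within a cell. It consists of $r$ probe orbits, numbered $1,\dots,r$. There are $\asymp n/r$ systems.

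To each system we attach an $r\times r$ matrix $B$ with zero diagonal, off-diagonal entries $\pm1$, and $\|B\|\le C_2\sqrt r$. For a suitable absolute constant $C_2$, at least half of all sign patterns satisfy this bound (Vershynin, 2018, Thm. 4.4.5).

**Timing.** Put
$$V=rn,\qquad D=\lceil r^2nL^{-2\nu}\rceil,\qquad T_0=\lceil rn^{1+\beta}\rceil.$$
Nothing is observed up to time $T_0$. Then each row $i$ of each matrix receives its own time slot of length $2D+rV$. Within the slot, let $t_1$ be the $D$th step, and let $t_k=t_1+(k-1)V$.

List the probe orbits of the system as $j_1=i$, followed by the others in increasing order $j_2<\dots<j_r$, and set $j_0=j_r$. Let $U_1$ be the target orbit of $j_1$. For $k\ge2$, let $U_k$ be the plus or minus orbit of $j_k$, according to the sign of $B_{ij_k}$. For $k=1,\dots,r$,

> at time $t_k$, observe $U_k$ and the anchors of probe orbit $j_{k-1}$.

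Nothing else is observed in the slot. The slots last $T_1\lesssim nD$ steps in total. At time $T=T_0+T_1+1$, all sites except the targets are observed.

Each slot resembles a closed leveling loop in surveying, in which unknown offsets cancel only in the sum around the whole loop. To state this precisely, let $\xi$ have one entry per probe orbit. Within each system, let the field $\Theta\xi$ equal $\xi_j$ on plus orbit $j$, $-\xi_j$ on minus orbit $j$, and $-(B\xi)_j$ on target orbit $j$. It is zero elsewhere. Set
$$\varepsilon=n^{-1}+r\rho^{2\nu}+\rho+T_1n^{-1-\beta}.$$

**Proposition 3.** *For large $n$, we have $T\le n^{\beta+2}$ and $\varepsilon\le n^{-c}$. For every choice of the matrices:*

1. *the covariance $P$ of $x_T$ given $y_{1:T-1}$ satisfies $P\succeq cn\,\Theta\Theta'$;*
2. *every diagonal entry of $\Sigma_T$ is at most $CV\varepsilon$.*

By Part 1, the targets contain a component $-B\xi$ with variance of order $V$, and $\xi$ is revealed only at time $T$. By Part 2, the Kalman filter then predicts this component almost exactly. The proof of Theorem 2 shows that doing so requires remembering the matrices.

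### 4.3 The threshold

**Corollary 1.** *Let the horizon be $T\asymp n^k$ with $k>\beta+2$ fixed. There is a filter with $n\,\mathrm{polylog}\,n$ bits and loss $o(\log n)$, uniformly over schedules and times, if and only if $\nu\le d/2$. The optimal worst-case loss is $O(\log\log n)$ for $\nu\le d/2$ and of exact order $\log n$ for $\nu>d/2$.*

This follows from Theorems 1 and 2.

Both theorems remain true, with other constants, whenever $x_{0:T}$ is centered Gaussian with a covariance matrix between two constant multiples of the one implied by (2). Indeed, the proofs use the law of $x_{0:T}$ only through Gaussianity and through bounds on covariances and conditional covariances. These change by at most constant factors.

This covers nonstationary, time-varying innovations with $cQ\preceq Q_t\preceq CQ$. It also covers any evolution $x_t=A_tx_{t-1}+w_t$ with $\|Q^{-1/2}(A_t-I)Q^{1/2}\|\le1/(2T)$. For the latter, apply $\sum_{\tau=1}^T\|z_{\tau-1}\|^2\le T^2\sum_{\tau=0}^T\|z_\tau-z_{\tau-1}\|^2$, with $z_{-1}=0$ and in the $Q^{-1}$ norm, to compare the two precision matrices.

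## 5 Connections to existing methods

### 5.1 Structured-covariance and ensemble filters

An MRF with $N$ nonzero entries per row stores $O(nN)$ numbers, as does an ensemble of size $N$. Suppose each number has polylogarithmically many bits. For $\nu>d/2$, Theorem 2 then shows that a bounded worst-case RMSPE ratio requires
$$N\ge n^{(\beta-1)/(\beta+3)-o(1)}.$$
The same holds for the Vecchia filters and for any learned filter with a state of this size. As $\nu\to\infty$, the memory exponent tends to 2, that of the Kalman filter.

Jurek and Katzfuss (2021) use $\nu=1/2$ and $\nu=3/2$ in their simulations, for $d=1,2$. These values lie on opposite sides of the threshold. For $\nu=3/2$, the exponent in Theorem 2 is $4/3$ when $d=1$ and $10/9$ when $d=2$. Our worst-case bounds do not conflict with their experiments, which use an advection-diffusion evolution and short horizons.

### 5.2 Multi-resolution approximation and online regression

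The spatial basis $\Phi$ has the block structure of the multi-resolution approximation (Katzfuss, 2017). Pairing coarse space with fine time is the idea behind sparse grids (Bungartz and Griebel, 2004). Gradient methods on multi-scale expansions appear in Gaillard and Gerchinovitz (2015).

The deterministic LMS inequality in Lemma 3 is due to Hassibi et al. (1996); see also Cesa-Bianchi et al. (1996). Geometric windows and doubling stages are standard devices (Datar et al., 2002; Hazan and Kale, 2014). What is new is the use of re-anchored records to remove the field's unknown level, and the comparison with the exact filter for arbitrary schedules.

### 5.3 Memory lower bounds

Quadratic memory bounds are known for streaming regression with general covariate vectors (Clarkson and Woodruff, 2009; Dagan et al., 2019; Sharan et al., 2019). In model (1)–(2), every observation is a single coordinate and the evolution is the identity. The dense equations must instead be produced by the innovations, which is the role of Proposition 3. The entropy estimate in the proof of Theorem 2 adapts the collision argument behind the leftover hash lemma (Impagliazzo et al., 1989).

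## 6 Conclusions and future work

For Matérn random walks, near-linear memory suffices for a KL loss of $o(\log n)$ per site exactly when $\nu\le d/2$. In that range, near-linear time suffices as well.

The threshold is sharp for this criterion only. Theorem 1 allows a polylogarithmic inflation of the generalized variance per site. It gives neither vanishing KL divergence nor a bound on the RMSPE ratio, and we do not know the smallest memory that achieves a bounded ratio when $\nu\le d/2$. Above the threshold, we have not determined the exact memory exponent.

The schedules in Theorem 2 are long and specially designed, so random missingness may be easier. Strongly diffusive evolutions are not covered. We have also not tuned the constants of the filter or tested it numerically.

## Appendix A: Proofs

We write $\|c\|_Q^2=c'Qc$. A vector is a *contrast* if it annihilates all polynomials of total degree less than $p$. Fix a smooth function $\chi$ that is supported inside the unit cube and equals 1 on its central cube of side $1/2$.

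**Lemma 1.**

1. *If $c$ is a contrast supported on a set of diameter $O(\rho)$, then $\|c\|_Q^2\lesssim\|c\|_1^2\rho^{2\nu}$. If $\nu>1/2$, then $\|\delta_i-\delta_j\|_Q^2\lesssim|i-j|$.*
2. *If $c_u$ are translates of one contrast that is fixed in grid units, then $\|\sum_ua_uc_u\|_Q^2\lesssim n^{-\beta}\sum_ua_u^2$.*
3. *If $\chi_j$ are copies of $\chi$ scaled to disjoint cubes of side $L\le2$, then $\|\sum_ja_j\chi_j\|_{Q^{-1}}^2\lesssim L^{-2\nu}\sum_ja_j^2$. In particular, $Q\succeq cn^{-\beta}I$ and $\|\mathbf 1\|_{Q^{-1}}\lesssim1$.*

*Proof.* We have $\|c\|_Q^2=\int|\hat c|^2f$, where $\hat c(\omega)=\sum_ic(i)e^{\sqrt{-1}\,\omega'i}$.

1. Taylor's theorem gives $|\hat c(\omega)|\lesssim\|c\|_1\min(1,|\rho\omega|^p)$. Integrate against $|\omega|^{-2\nu-d}$, using $p>\nu$. For the second claim, use $1-\cos z\le|z|$ and $\int|\omega|f<\infty$.

2. The transform is $\hat a\,\hat c$. The function $\hat a$ has period $2\pi m$ in each coordinate, and the integral of $|\hat a|^2$ over one period is $(2\pi m)^d\sum a_u^2$. Since $p\ge s$,
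$$|\hat c|^2f\lesssim m^{-2s}\min(1,|\omega/m|^{-2s}).$$
Because $2s>d$, the periodization of the right side is $O(m^{-2s})$. Finally, $m^{d-2s}=n^{-\beta}$.

3. Let $z=\sum a_j\chi_j$. Fourier inversion and the Cauchy–Schwarz inequality give $|c'z|\lesssim\|c\|_Q\|z\|_{H^s}$ for all $c$. Hence $\|z\|_{Q^{-1}}\lesssim\|z\|_{H^s}$. For integers $k$, disjointness gives $\|z\|_{H^k}^2\lesssim L^{d-2k}\sum a_j^2$, and Hölder's inequality extends this to $k=s$. For the last two claims, use cubes of side $1/m$ centered at the sites, and one cube of side 2. ∎

**Lemma 2.** *For any path $z_0,\dots,z_t\in\mathbb R^n$, with $z_{-1}=0$,*
$$z_t'\Sigma_t^{-1}z_t\le\sum_{\tau=0}^t\|z_\tau-z_{\tau-1}\|_{Q^{-1}}^2+\sigma^{-2}\sum_{\tau=1}^t\sum_{i\in O_\tau}z_\tau(i)^2.$$

*Proof.* The right side is the quadratic form of the posterior precision of $x_{0:t}$. Its minimum over $z_{0:t-1}$ is the form of the Schur complement, which is $\Sigma_t^{-1}$. ∎

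**Lemma 3.** *Let $\psi_1,\dots,\psi_N$ be deterministic with $\|\psi_k\|^2\le2$, and let $0<\gamma\le1/2$. Let $z_k=\psi_k'\eta+b_k+v_k$, where the $v_k$ are independent and centered with variance at most $\sigma^2$, and $\eta$ and $b$ are arbitrary random vectors. Run (4) from zero, and let $\hat\eta^{(k)}$ be the iterate before step $k$. Then*
$$\mathbb E\sum_k(\psi_k'\hat\eta^{(k)}-\psi_k'\eta-b_k)^2\le\frac2\gamma\,\mathbb E\|\eta\|^2+16\,\mathbb E\|b\|^2+8\gamma N\sigma^2.$$

*Proof.* Put $q_k=\hat\eta^{(k)}-\eta$ and $u_k=\psi_k'q_k$. The recursion is linear in $(\eta,b,v)$, so we may treat two cases and add the results.

If $v=0$, then $\gamma\|\psi_k\|^2\le1$ gives
$$\|q_{k+1}\|^2\le\|q_k\|^2+2\gamma u_k(b_k-u_k)+\gamma(b_k-u_k)^2=\|q_k\|^2+\gamma(b_k^2-u_k^2).$$
Thus $\|u\|\le\gamma^{-1/2}\|\eta\|+\|b\|$.

If $\eta=0$ and $b=0$, then $v_k$ is independent of $q_k$, and
$$\mathbb E\|q_{k+1}\|^2\le\mathbb E\|q_k\|^2-\gamma\,\mathbb Eu_k^2+2\gamma^2\sigma^2.$$
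Thus $\mathbb E\|u\|^2\le2\gamma N\sigma^2$.

In general, Minkowski's inequality bounds the $L^2$ norm of $u-b$ by
$$\gamma^{-1/2}(\mathbb E\|\eta\|^2)^{1/2}+2(\mathbb E\|b\|^2)^{1/2}+(2\gamma N\sigma^2)^{1/2}.$$
Squaring gives the claim. ∎

### Proof of Proposition 1

A row of $\Psi$ at resolution $j\ge1$ is a contrast with bounded $\ell^1$ norm and support of diameter $O(2^{-j})$. By Lemma 1(1), the increment of the corresponding coefficient over $\ell$ time steps has variance $O(\ell\,2^{-2\nu j})$. This also holds for $j=0$. Since $2^{dj}\le n$,
$$2^{(d-2\nu)j}\le n\kappa.\tag{5}$$

Resolution $j$ has $p^d2^{dj}$ knots and at most $2a/\Delta_j\le2n2^{-dj}$ intervals. So it contributes $O(n)$ entries to $\eta$.

For each resolution $j$ and each interval length, the variances of the unscaled entries sum to $O(a2^{(d-2\nu)j})$, which is $O(na\kappa)$ by (5). There are $O(\Lambda^2)$ such pairs, and the scaling contributes another factor $O(\Lambda^2)$. This bounds $\mathbb E\|\eta\|^2$.

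Rounding at resolution $j$ moves a time by at most $\Delta_j-1\le2^{dj}a/n$. By (5), it changes a coefficient by a variable of variance $O(a\kappa)$. The remainder $b$ is a sum of $O(\Lambda)$ such variables with bounded weights. ∎

### Proof of Proposition 2

For $k=1,2,4,\dots,K_a$, consider the sites observed at least $k$ times in the window so far. Let $E_k$ be the expected sum of their squared record errors just after their $k$th observation. Clearly $E_1\le n\sigma^2$.

Consider stage $k\le K_a/2$, for which $a\kappa\le\sigma^2/k$. Condition on the indices $J$ of the earlier stages. These are independent of the data and determine the features. For a site that enters the stage with record $(t_i,\tilde y_i)$, put $\theta_i=x_{t_i}(i)-\tilde y_i$. Put $\theta_i=0$ for all other sites. By Proposition 1,
$$y_\tau(i)-\tilde y_i=\psi'(\theta,\eta)+b+v_\tau(i).$$

The error of the prediction is
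$$\hat y-x_\tau(i)=\psi'\hat\eta_k-\psi'(\theta,\eta)-b,$$
which is the quantity in Lemma 3. The stage processes at most $nk$ observations. Hence the expected sum of its squared prediction errors is at most
$$\frac2{\gamma_k}\big(E_k+C\Lambda^4na\kappa\big)+Cnk\Lambda^2a\kappa+8\gamma_knk\sigma^2.$$

These predictions do not depend on $J_k$. A site that finishes the stage retains each of its $k$ predictions with probability $1/k$. Since $1/2\le k\gamma_k\le8$, we obtain
$$E_{2k}\le\frac{2}{k\gamma_k}E_k+C\Lambda^4\,\frac{n\sigma^2}{k}.\tag{6}$$

For $k\ge16$, the coefficient of $E_k$ is $1/4$. The four earlier stages cost a constant factor. By induction, $kE_k\lesssim\Lambda^4n\sigma^2$. Now take $k=K_a\ge\sigma^2/(a\kappa)$. ∎

### Proof of Theorem 1

*Residuals.* Evaluate Algorithm 2 at $x=x_t$. In class $a$, the responses are
$$x_t(i)-\tilde y_i=\varphi(i,t_i,t)'\eta+b_i,$$
where $b_i$ is the sum of the remainder in Proposition 1 and the record error $x_{t_i}(i)-\tilde y_i$. The records come from at most two windows, or are exact. So Propositions 1 and 2 give $\mathbb E\|b\|^2\lesssim\Lambda^4na\kappa$.

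Apply Lemma 3 with $v=0$, conditionally on the random indices. It gives
$$\mathbb E\sum_{i:a_i=a}e_i^2\lesssim\Lambda^4na\kappa .$$
There are $O(\Lambda)$ classes. For large enough $C_1$, therefore,
$$\mathbb E\sum_i\frac{e_i^2}{\Gamma\kappa a_i}\le n.\tag{7}$$
This is the second inequality of the theorem.

*The exact filter.* The $a_i$ depend only on the schedule. Put $\ell_i=\max(1,a_i/2)\le t$, and let $N_i$ count the observations of site $i$ during $(t-\ell_i,t]$.

If $a_i>1$, the site is incomplete in both retained windows of length $\ell_i$. These windows cover the interval, so
$$N_i\le2(K_{\ell_i}-1)\le4\sigma^2/(\ell_i\kappa).$$
If $a_i=1$, then $N_i\le1$. In both cases, $N_i/\sigma^2\lesssim n^\beta/\ell_i$.

For $z\in\mathbb R^n$, apply Lemma 2 to the path
$$z_\tau(i)=z(i)\max\big(0,\,1-(t-\tau)/\ell_i\big).$$
Since $Q^{-1}\preceq Cn^\beta I$ by Lemma 1(3), we get $z'\Sigma_t^{-1}z\lesssim n^\beta\sum_iz(i)^2/a_i$. Hence
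$$\det\Sigma_t\ge\prod_i\big(cn^{-\beta}a_i\big).$$

*The loss.* The map $x\mapsto e$ has unit Jacobian. By (7),
$$n\mathcal L_t\le\tfrac12\sum_i\log(2\pi\Gamma\kappa a_i)+\frac n2-\tfrac12\log\det(2\pi e\Sigma_t)\le\frac n2\log(C\Gamma n^\beta\kappa).$$
Since $n^\beta\kappa=n^{\max(\beta-1,0)}$, this is the first inequality.

*Cost.* There are $O(\Lambda)$ window lengths, each with $O(\Lambda)$ stages, and each stage has $O(n\Lambda)$ coefficients. The filter thus stores $O(n\Lambda^3)$ numbers, and resetting them costs at most that much per time step. An observation triggers at most one LMS step per window length, at cost $O(\Lambda^2)$ each. Algorithm 2 performs $n$ LMS steps and initializes $O(\Lambda)$ coefficient vectors.

*Finite precision.* Round every stored real number to a multiple of $(nT)^{-4}$. The matrices $I-\gamma\psi\psi'$ have norm at most one. So, for given responses, rounding changes each prediction in a stage by $O((nT)^{-2})$. This is absorbed by the last term of (6).

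All stored numbers then have second moments at most $(nT)^C$. For records, this follows from the bound on $E_k$. For coefficient vectors and saved predictions, it follows because $\|\hat\eta_k\|$ is at most the sum of the absolute responses plus the rounding errors.

If a stored number ever exceeds $(nT)^{C'}$ in absolute value, let the filter stop updating real numbers and use $\tilde y_i=0$ from then on. It continues to update counts and times. By Chebyshev's inequality and a union bound, this event has probability at most $(nT)^{-4}$ when $C'$ is large. By the Cauchy–Schwarz inequality, it adds $O(nT\cdot(nT)^{-2})=O(n\kappa)$ to the bound in Proposition 2. Thus $O(\Lambda)$ bits per number suffice. ∎

### Proof of Proposition 3

Since $L^{-2\nu}=r^\beta\rho^{-2\nu}$, we have
$$T_1n^{-1-\beta}\lesssim n^{1-\beta}r^{2+\beta}\rho^{-2\nu}\asymp n^{-c_2}.$$
Also, $r\rho^{2\nu}\asymp n^{-c_2}$, and $\rho$ is polynomially small. This bounds $\varepsilon$. Since $c_1<1$, it also gives $T\le n^{\beta+2}$ for large $n$.

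*Part 1.* Given $\xi$, we construct a path that ends at $\Theta\xi$ and vanishes at all observations before time $T$. During the first $T_0$ steps, move linearly from $0$ to $\Theta\xi$. We have $\|\Theta\xi\|^2\lesssim r\|\xi\|^2$. By Lemma 1(3), this part contributes
$$O(n^\beta r\|\xi\|^2/T_0)=O(\|\xi\|^2/n)$$
to the right side of Lemma 2.

Now consider the slot of row $i$. Let $\theta_k$ be the value of $\Theta\xi$ on $U_k$, so that
$$\theta_1=-(B\xi)_i,\qquad \theta_k=B_{ij_k}\xi_{j_k}\quad(k\ge2).$$
Put $s_k=\theta_1+\dots+\theta_k$. Then $s_0=s_r=0$. Let $\chi_j$ be the sum of the copies of $\chi$ on the $p^d$ cells that contain probe orbit $j$. We add two terms to the path during the slot.

- The field $-\sum_ks_k\chi_{j_k}$ is switched on linearly during the first $D$ steps and off during the last $D$ steps.
- A spatial constant equals $s_{k-1}$ at time $t_k$, for $k=1,\dots,r+1$. It is linear between these times and zero outside $[t_1,t_{r+1}]$.

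At time $t_k$, the path equals $\theta_k-s_k+s_{k-1}=0$ on $U_k$. It equals $-s_{k-1}+s_{k-1}=0$ on the anchors of $j_{k-1}$; for $k=1$, this uses $s_r=s_0$. So all observation terms vanish.

The two added terms never change at the same time. By Lemma 1(3), the slot contributes at most
$$\frac{CL^{-2\nu}}{D}\sum_ks_k^2+\frac CV\sum_k\theta_k^2.\tag{8}$$

Sum over the rows $i$ of one system, writing $\xi$ for its block. First,
$$\sum_i\sum_k\theta_k^2\le r\|\xi\|^2+\|B\xi\|^2\lesssim r\|\xi\|^2.$$
Second, for $1\le k<r$ we have $s_k=-\sum_{j\ge j_{k+1}}B_{ij}\xi_j$. Hence
$$\sum_i\sum_ks_k^2\le\sum_{l=1}^r\big\|B(\xi_j1_{j\ge l})_j\big\|^2\lesssim r^2\|\xi\|^2.$$

By the choice of $D$ and $V$, the terms (8) sum to $O(\|\xi\|^2/n)$ over all slots. Lemma 2, with no observation at time $T$, gives $\Theta'P^{-1}\Theta\preceq(C/n)I$. This is equivalent to $P\succeq cn\Theta\Theta'$.

*Part 2.* Non-target sites are observed at time $T$, so their variances are at most $\sigma^2\lesssim V\varepsilon$. For each target, we exhibit a linear estimator with error variance $O(V\varepsilon)$. Fix the slot in which its orbit is $U_1$.

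For a data site $u$, let $c_u$ be $\delta_u$ minus the weights of Lagrange extrapolation from the anchors of its probe to $u$. Each $c_u$ is a translate of one of three fixed contrasts.

Each $U_k$ is a tensor grid with spacing $\rho$ and $p$ points per axis. Let $\lambda_u$, $u\in U_k$, be the Lagrange weights that evaluate polynomials at the corner of the region. They are bounded and sum to one. Define
$$\mu_k=\sum_{u\in U_k}\lambda_u\delta_u,\qquad \tilde\mu_k=\sum_{u\in U_k}\lambda_u(\delta_u-c_u),\qquad \tilde\mu_0=\tilde\mu_r,$$
and let $d_k=\sum_{l\le k}(\mu_l-\tilde\mu_l)$.

Each $\tilde\mu_k$ is supported on the anchors of $j_k$, and it also evaluates polynomials at the corner. Lemma 1 therefore gives
$$\|d_k\|_Q^2\lesssim rn^{-\beta},\qquad \|\tilde\mu_k-\tilde\mu_r\|_Q^2\lesssim\rho^{2\nu}.$$

The statistic
$$Z=\sum_{k=1}^r(\mu_k-\tilde\mu_{k-1})'y_{t_k}$$
uses only observed values. Its first $k$ weight vectors sum to $d_k+\tilde\mu_k-\tilde\mu_r$. Substituting $x_{t_k}=x_T-\sum_{\tau>t_k}w_\tau$ gives
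$$Z-d_r'x_T=\text{noise}-\sum_{k<r}(d_k+\tilde\mu_k-\tilde\mu_r)'(x_{t_{k+1}}-x_{t_k})-d_r'(x_T-x_{t_r}),$$
where the observation noise has variance $O(r)$.

The vector $d_r-\mu_1$ is supported on non-target sites. Hence $Z-(d_r-\mu_1)'y_T$ estimates $\mu_1'x_T$, with error variance
$$O\big(r+rV\rho^{2\nu}+T_1rn^{-\beta}\big)=O(V\varepsilon).$$

It remains to estimate differences within $U_1$. For $u\in U_1$, the anchors of its probe are observed at times $t_2$ and $T$. Put
$$Z_u=y_{t_1}(u)+(\delta_u-c_u)'(y_T-y_{t_2}).$$
Then
$$Z_u-x_T(u)=\text{noise}-\big(x_{t_2}(u)-x_{t_1}(u)\big)-c_u'(x_T-x_{t_2}).$$
Here $\nu>d/2\ge1/2$. By Lemma 1, $Z_u-Z_{u'}$ estimates $x_T(u)-x_T(u')$ with error variance $O(1+V\rho+T_1n^{-\beta})=O(V\varepsilon)$.

Finally,
$$x_T(u)=\mu_1'x_T+\sum_{u'\in U_1}\lambda_{u'}\big(x_T(u)-x_T(u')\big),$$
and the sum has $p^d$ terms with bounded weights. ∎

### Proof of Theorem 2

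Draw the matrices independently and uniformly from those allowed. Write $\mathbf B$ for their collection and $b_1,\dots,b_{n'}$ for their rows, where $n'\asymp n$. We bound the performance of the filter on average over $\mathbf B$. The bounds hold for every value of its seed, so we fix the seed.

Let $Y=(\mathbf B,y_{1:T-1})$ and $W=W_{T-1}$. We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information, in nats.

*Step 1: separating the unrevealed component.* By Proposition 3(1), there is $c_3>0$ with $c_3n\Theta\Theta'\preceq P/2$. We may therefore realize
$$x_T=x^\circ+\Theta\xi,\qquad \xi\sim\mathcal N(0,c_3nI)\ \text{ independent of }(Y,x^\circ).$$
Given $Y$, the vector $x^\circ$ is Gaussian with covariance at least $P/2\succeq Q/2$. Unconditionally, $\mathbb E\,x^\circ x^{\circ\prime}\preceq(T+1)Q$. The maximum-entropy property of the Gaussian gives
$$I(Y;x^\circ)\le\frac n2\log(2T+2).$$

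Put $F=(W,x^\circ)$. Then $I(\mathbf B;F)\le n^\alpha\log2+O(n\log n)$. The norm restriction removes at most one bit of entropy per system. By the chain rule,
$$\sum_{i=1}^{n'}\Big[(r-1)\log2-H(b_i\mid F,b_{<i})\Big]\lesssim n^\alpha+n\log n.\tag{9}$$

*Step 2: most rows remain uncertain.* Given $(F,b_{<i})$, let $\tilde b_i$ be an independent copy of $b_i$. Let $\pi_i$ be the probability that the two differ in at most $(r-1)/4$ positions.

By Hoeffding's inequality, a Hamming ball of that radius contains at most $2^{r-1}e^{-(r-1)/8}$ sign vectors. Conditioning on $\tilde b_i$ and on the indicator of this event gives
$$H(b_i\mid F,b_{<i})\le\log2+(r-1)\log2-\pi_i(r-1)/8.$$
By (9) and the choice of $c_1$, the average $\bar\pi$ of the $\pi_i$ satisfies
$$\bar\pi\lesssim(n^{\alpha-1}+\log n)/r\le n^{-c}.$$

*Step 3: entropy of the targets.* Choose one site from each target orbit. Let $z\in\mathbb R^{n'}$ be the values of $x_T$ at these sites plus independent noise $\zeta\sim\mathcal N(0,V\varepsilon I)$. Up to a function of $F$, we have $z_i=-b_i'\xi+\zeta_i$, where $b_i$ acts on the block of $\xi$ belonging to its system.

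The non-target entries of $\Theta\xi$ do not depend on $\mathbf B$. So $y_T$ is a function of $(x^\circ,\xi,v_T)$, and $v_T$ is independent of everything else. The chain rule, and the fact that conditioning reduces entropy, give
$$h(z\mid W,y_T)\ge h(z\mid F,\xi)\ge\sum_ih(-b_i'\xi+\zeta_i\mid F,b_{<i},\xi).$$

By Jensen's inequality, the $i$th term is at least $-\log G_i$, where $G_i$ is the expected value of the conditional density at the realized point. Since $\xi$ and $\zeta$ are independent of $(F,\mathbf B,\tilde b_i)$,
$$G_i=\mathbb E\,\mathcal N\big((\tilde b_i-b_i)'\xi+\zeta_i\mid0,V\varepsilon\big)=\mathbb E\Big[2\pi\big(2V\varepsilon+c_3n\|b_i-\tilde b_i\|^2\big)\Big]^{-1/2}.$$

Outside the event of Step 2, $n\|b_i-\tilde b_i\|^2\gtrsim nr=V$. Hence
$$G_i\lesssim(\pi_i+\sqrt\varepsilon)/\sqrt{V\varepsilon}.$$
Applying Jensen's inequality to the sum over $i$, we find $\delta_1>0$ such that, for large $n$,
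$$h(z\mid W,y_T)\ge n'\log\big(n^{\delta_1}\sqrt{V\varepsilon}\big).\tag{10}$$

*Step 4: the two criteria.* The outputs at time $T$ are functions of $(W,y_T)$. By Proposition 3(2),
$$h(z\mid Y,y_T)\le n'\log\big(C\sqrt{V\varepsilon}\big).$$
Passing from $x_T$ to $z$ cannot increase the KL divergence, and cross-entropy is at least conditional entropy. The average of $n\mathcal L_T$ over $\mathbf B$ is therefore at least
$$h(z\mid W,y_T)-h(z\mid Y,y_T)\ge n'(\delta_1\log n-C).$$

For the RMSPE, use the entries of $\hat x_T$ at the chosen sites to predict $z$. The maximum-entropy inequality and (10) give
$$\mathbb E\|\hat x_T-x_T\|^2+n'V\varepsilon\ge\frac{n'}{2\pi e}\exp\Big(\frac2{n'}h(z\mid W,y_T)\Big)\ge\frac{n'}{2\pi e}\,n^{2\delta_1}V\varepsilon .$$
By Proposition 3(2), $\operatorname{tr}\Sigma_T\lesssim nV\varepsilon$ for every $\mathbf B$. So the average of $\mathcal R_T^2$ is at least $cn^{2\delta_1}$.

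Each average is attained or exceeded by some schedule. Since $n'\asymp n$, the theorem follows with a sufficiently small $\delta>0$. ∎
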